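# THE EXACT COMPLEXITY OF BOUNDED BILEVEL AND MULTILEVEL QUADRATIC PROGRAMS BY A LIFTED GIANNESSI–TOMASIN THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giannessi and Tomasin showed that a solvable quadratic program is equivalent to a linear program with linear complementarity constraints (LPCC). Peng, Hou, and Pang asked whether a binary-constrained LPCC can likewise express a general bilevel quadratic program. This paper answers the question through a complete classification of the threshold problem for optimistic multilevel quadratic programs with rational data, bounded variables, and linear constraints that may couple the levels. The classification covers every fixed number of levels and every assignment of linear, convex, or indefinite objectives to them, with or without binary variables. Bilevel quadratic programming is complete for $\exists\mathbb R^{\mathrm{NP}}$, the existential theory of the reals with an NP oracle. For $k\ge2$ levels the class is $\Sigma_{k-1}\mathbb R^{\mathrm{NP}}$, already for zero-sum games on boxes. For $k\ge3$ continuous convex levels it is $\Sigma_{k-2}\mathbb R^{\mathrm{NP}}$. The upper bounds rest on a parametric Giannessi–Tomasin theorem, in which the parameter enters an LPCC of polynomial size only through a right-hand side that is linear in its monomials of degree at most two. As a consequence, bilevel quadratic programming reduces in polynomial time to binary-constrained LPCCs if and only if $\exists\mathbb R=\mathrm{NP}=\mathrm{coNP}$. A reformulation that preserves optimal solutions up to projection is impossible in general, whatever its size.

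**Key words.** bilevel quadratic program, multilevel optimization, linear program with complementarity constraints, existential theory of the reals, polynomial hierarchy

**MSC codes.** 90C20, 90C26, 90C33, 90C60, 68Q17

## 1. Introduction.

On the Karush–Kuhn–Tucker (KKT) pairs of a quadratic program (QP), the objective agrees with a linear function. This observation of Giannessi and Tomasin [10] (the GT theorem) turns a solvable QP into an LPCC and so brings it within reach of mixed-integer linear programming. Peng, Hou, and Pang [15] extended it to QPs with binary variables and complementarity constraints, obtaining a binary-constrained LPCC (Bi-LPCC). They left open whether a general bilevel QP has such a formulation. They posed the analogous question for quadratically constrained QPs (QCQPs) that satisfy the Slater condition. Behind both questions lies a more basic one: which kind of problem is a hierarchy of QPs equivalent to?

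The answer is known for one level and for linear objectives. QP and mixed-integer QP belong to NP [22, 6], as does bilevel linear programming [4]. Jeroslow [12] proved that $k$-level linear programming is $\Sigma^p_{k-1}$-hard. Sugishita and Carvalho [21] recently supplied the matching upper bound and its mixed-binary analogue. For nonconvex followers, $\Sigma_2^p$-hardness was shown by Bomze, Horländer, and Schmidt [3] for quadratic problems with integer linking variables, and by Bolte, Le, Pauwels, and Vaiter [2] for polynomial problems. The latter paper also realizes semialgebraic functions as bilevel value functions, using polynomials of unbounded degree. Poss, Kurtz, Goerigk, and Henke [16] obtain $\exists\mathbb R$-hardness in robust optimization when the constraint matrices depend on the decisions. For $k$-level QP, the definition gives the upper bound $\Sigma_k\mathbb R$, the $k$th level of the real hierarchy [18]. We know of no earlier determination of the exact class, even for $k=2$.

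We determine this class for every fixed $k$ and every pattern of objectives, assuming bounded variables and optimistic responses. The rule is as follows. Disregard the last player if that player solves a continuous convex problem. Among the remaining players, find the lowest one with a quadratic objective. Each player above that one contributes a real quantifier, and each of the others contributes only a Boolean quantifier. In particular, solving a bilevel QP amounts to guessing a short string and then making two independent tests, one in $\exists\mathbb R$ and one in coNP.

Several earlier ideas enter the proofs. Fuchs, Axehill, and Morari [9] observed that an explicitly listed piecewise quadratic value function becomes piecewise affine when the parameter is lifted to its monomials. Our Theorem 3.1 replaces the list, which may be exponentially long, by one small LPCC. Its constraints are linearized products in the sense of Sherali and Adams [19]; lifted KKT systems serve as relaxations in [5]. Lemma 3.2 uses the small rational descriptions of [20, 21] and the idea, from point location [14, 7], of enclosing a real point in a small rational cell. Section 4 adapts to our classes the use of Łojasiewicz inequalities by Schaefer and Štefankovič [18]. The simulation of Boolean quantifiers by linear players is Jeroslow's [12].

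## 2. The Multilevel Quadratic Program.

Fix $k\ge1$. Write $x=(x^1,\dots,x^k)\in\mathbb R^N$, where player $i$ controls $x^i$, and put $x^{<i}\triangleq(x^1,\dots,x^{i-1})$. Player $i$ minimizes a rational polynomial $f_i(x)$ of degree at most two and has a constraint set $X_i$. This set is described by rational linear inequalities, binary restrictions $x_a\in\{0,1\}$, and complementarity conditions $x_ax_b=0$. Each level is therefore a problem of the kind studied in [15]. Two conventions hold throughout.

- **(boundedness)** $X_i\subseteq[0,1]^N$. Other explicit bounds reduce to these by scaling. A *cube* is a set $[0,1]^n$.
- **(coupling)** The constraints of a player may involve the variables of all players.

Starting from $G_{k+1}\triangleq[0,1]^N$, define for $i=k,\dots,1$

$$
\begin{aligned}
F_i&\triangleq X_i\cap G_{i+1},\\
B_i&\triangleq\{x\in[0,1]^N \mid \text{some }\tilde x\in F_i\text{ has }\tilde x^{<i}=x^{<i}\text{ and } f_i(\tilde x)<f_i(x)\},\\
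G_i&\triangleq F_i\setminus B_i .
\end{aligned}\tag{2.1}
$$

These are the feasible, the improvable, and the optimal points of level $i$ in the usual optimistic model [12, 21]. The *threshold problem* asks, for a given rational $\tau$, whether some $x\in F_1$ has $f_1(x)\le\tau$.

We call the general program *mixed*, and we call it *continuous* if only linear inequalities occur. It has *type* $t\in\{\mathrm{lin},\mathrm{cvx},\mathrm{quad}\}^k$ if each $f_i$, as a function of all of $x$, is affine, convex, or unrestricted according to $t_i$.

### 2.1. The complexity classes.

An *$(r,d)$-sentence* has the form

$$
\exists x^1\,\forall x^2\cdots\mathsf Q_r x^r\ \ \mathsf Q_{r+1}b^1\cdots\mathsf Q_{r+d}\,b^d:\quad C(\sigma(x),b)=1. \tag{2.2}
$$

The $r+d$ quantifiers alternate, starting with $\exists$. The $x^i$ are real vectors, the $b^i$ are binary vectors, and $C$ is a Boolean circuit. The bit $\sigma_l(x)$ equals one exactly when $p_l(x)\ge0$, where $p_1,\dots,p_m$ are given integer polynomials of degree at most two. If free real variables are allowed, we speak of an *$(r,d)$-formula*.

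Let $\mathsf H(r,d)$ be the class of languages that reduce to the truth of $(r,d)$-sentences. All reductions are polynomial-time and many-one. Thus $\mathsf H(0,d)=\Sigma_d^p$ and $\mathsf H(r,0)=\Sigma_r\mathbb R$ for $r,d\ge1$, with $\Sigma_1\mathbb R=\exists\mathbb R$.

The Boolean part of (2.2) sees the real part only through the $m$ bits $\sigma(x)$. For $r,d\ge1$, the class $\mathsf H(r,d)$ is therefore $\Sigma_r\mathbb R^{\Sigma_d^p}$, the real hierarchy with a Boolean oracle as in [11, 13]. Indeed, one oracle query evaluates the Boolean part. Conversely, a final existential real block can guess the run of the machine, the oracle answers, and witnesses for the positive answers, which leaves one $\Pi_d^p$ condition. A final universal block is handled by negation. Our completeness proofs use only (2.2).

### 2.2. The classification.

Given a type $t$ and $1\le K\le k$, let $j(K)$ be the largest $i\le K$ with $t_i\ne\mathrm{lin}$. Put $j(K)=1$ if there is no such $i$.

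**THEOREM 2.1.** Fix $k$ and a type $t$. The threshold problem for programs (2.1) of type $t$ is complete for

(a) $\mathsf H(j-1,\,k-j+1)$ with $j=j(k)$, in the mixed case;

(b) $\mathsf H(k-1,\,1)$, in the continuous case with $t_k=\mathrm{quad}$;

(c) $\mathsf H(j-1,\,k-j)$ with $j=j(k-1)$, in the continuous case with $t_k\neq\mathrm{quad}$ and $k\ge2$.

The only case omitted is a single convex QP, which is solvable in polynomial time. With indefinite objectives, hardness requires no constraints other than bounds.

**THEOREM 2.2.** Fix $k\ge1$. For a rational quadratic $f$, with each $x^i$ ranging over a cube, deciding whether

$$
\min_{x^1}\ \max_{x^2}\ \min_{x^3}\cdots\operatorname*{opt}_{x^k}\ f(x)\ \le\ 0 \tag{2.3}
$$

is $\mathsf H(k-1,1)$-complete.

| objectives | 2 levels | 3 levels | $k\ge3$ levels |
|---|---|---|---|
| linear [12, 4, 21] | NP | $\Sigma_2^p$ | $\Sigma_{k-1}^p$ |
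| convex quadratic | NP | $\exists\mathbb R^{\mathrm{NP}}$ | $\Sigma_{k-2}\mathbb R^{\mathrm{NP}}$ |
| indefinite quadratic | $\exists\mathbb R^{\mathrm{NP}}$ | $\Sigma_2\mathbb R^{\mathrm{NP}}$ | $\Sigma_{k-1}\mathbb R^{\mathrm{NP}}$ |

TABLE 1. *Completeness for bounded continuous programs whose objectives are all of one kind.*

Section 3 proves the upper bounds, and Sections 4 and 5 prove the lower bounds. Section 6 returns to the questions of [15].

## 3. The Upper Bounds.

For a vector $p$ we write $\hat p\triangleq(1,p)$.

### 3.1. The lifted GT theorem.

Let $Q$ be symmetric, and let $c(p)$ and $e(p)$ be affine in a parameter $p\in\mathbb R^n_+$. Consider

$$
\underset{y\ge0}{\textbf{minimize}}\ \ \tfrac12y^\top Qy+c(p)^\top y\qquad\textbf{subject to}\ \ Ay\ge e(p). \tag{3.1}
$$

Let $u=(y,\lambda)\in\mathbb R^m$ collect the variables and multipliers. Define $M$, $R$, and $J$ by

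$$
M\triangleq\begin{bmatrix}Q&-A^\top\\A&0\end{bmatrix},\qquad R\hat p=\begin{pmatrix}c(p)\\-e(p)\end{pmatrix},\qquad J\triangleq\begin{bmatrix}I&0\\0&-I\end{bmatrix}.
$$

The matrix $JM$ is symmetric, and the KKT conditions are $0\le u\perp Mu+R\hat p\ge0$. They give $y^\top Qy=e(p)^\top\lambda-c(p)^\top y$ and hence the GT identity

$$
\tfrac12y^\top Qy+c(p)^\top y=\tfrac12\,u^\top JR\hat p. \tag{3.2}
$$

The right side contains products of $u$ and $p$. To remove them, we introduce matrix variables $Z\in\mathbb R^{m\times(1+n)}$ and $U\in\mathbb R^{m\times m}$ and the LPCC

$$
\begin{array}{ll}
\underset{Z,\,U}{\textbf{minimize}}&\tfrac12\operatorname{tr}(JRZ^\top)\\[2pt]
\textbf{subject to}&[\,Z\ \ U\,]\ge0,\qquad W\triangleq[\,MZ+R\hat p\hat p^\top\ \ \ MU+RZ^\top\,]\ge0\\[2pt]
\textbf{and}&[\,Z\ \ U\,]\mathbf 1\ \perp\ W\mathbf 1 .
\end{array}\tag{3.3}
$$

It has $m$ complementary pairs, as many as the KKT system. The parameter occurs only in the right-hand side, which is linear in $\hat p\hat p^\top$.

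**THEOREM 3.1.** Let $p\ge0$. The first columns of the matrices $Z$ feasible to (3.3) are exactly the KKT pairs of (3.1). At every feasible point, the objective of (3.3) equals that of (3.1) at the corresponding KKT pair. Consequently, if (3.1) has an optimal solution, the two problems attain the same optimal value.

*Proof.* If $u$ is a KKT pair, take $Z=u\hat p^\top$ and $U=uu^\top$. Then $W=(Mu+R\hat p)[\,\hat p^\top\ u^\top]$, so $(Z,U)$ is feasible.

Conversely, let $(Z,U)$ be feasible. Let $u$ be the first column of $Z$, and let $\alpha$ index the nonzero rows of $[\,Z\ U\,]$. The rows of $W$ in $\alpha$ vanish. The first column of $W$ is $Mu+R\hat p$, so $u$ is a KKT pair and $(Mu+R\hat p)_\alpha=0$.

Put $D\triangleq Z-u\hat p^\top$ and $E\triangleq U-uu^\top$. Their rows outside $\alpha$ vanish. The matrix

$$
W-(Mu+R\hat p)[\,\hat p^\top\ u^\top]=[\,MD\ \ \ ME+RD^\top]
$$

has zero rows in $\alpha$. With the symmetric matrix $S\triangleq(JM)_{\alpha\alpha}$ and with $Y\triangleq(JR)_{\alpha\bullet}(D_{\alpha\bullet})^\top$, this gives

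$$
SD_{\alpha\bullet}=0\qquad\text{and}\qquad Y=-SE_{\alpha\alpha}.
$$

The first equation yields $YS=(JR)_{\alpha\bullet}(SD_{\alpha\bullet})^\top=0$. The second then yields $Y^2=-YSE_{\alpha\alpha}=0$. A nilpotent matrix has trace zero, so $\operatorname{tr}(JRD^\top)=\operatorname{tr}Y=0$. Hence $\operatorname{tr}(JRZ^\top)=u^\top JR\hat p$, and (3.2) completes the proof. ∎

No convexity, nondegeneracy, Slater point, or multiplier bound is needed.

### 3.2. Unions of polyhedra.

All sets below depend on an instance $I$, and "small" means of encoding length polynomial in that of $I$. For a complexity class $\mathcal C$, we call a set $S\subseteq\mathbb R^n$ *$\mathcal C$-polyhedral* if

$$
S=\bigcup\{P_w\mid w\text{ is a small string with }(I,w)\in L\}
$$

for a language $L\in\mathcal C$. Here each *piece* $P_w$ is the projection of the solution set of a system of weak and strict rational linear inequalities, computable from $(I,w)$ in polynomial time. For $d\ge1$, the $\Sigma_d^p$-polyhedral sets are closed under projection and under pairwise intersection.

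**LEMMA 3.2.** Let $d\ge1$. The complement of a $\Sigma_d^p$-polyhedral set $S$ is $\Pi_d^p$-polyhedral. Its pieces can be taken to be

$$
\Delta(V)\triangleq\{z\mid\hat z=V\mu\text{ for some }\mu>0\},
$$

where $V$ ranges over the small integer matrices with $\Delta(V)\cap S=\emptyset$.

*Proof.* By Motzkin's transposition theorem, a projection $P_w$ is described by one weak or strict inequality for each extreme ray of its projection cone. By Cramer's rule these inequalities are small; see also [21, Lemma 7]. Choose a polynomial bound $\ell$ such that, for all $w$, their coefficient vectors lie in

$$
\mathcal A\triangleq\{h\in\mathbb Z^{1+n}\mid\|h\|_\infty\le2^\ell\}.
$$

Whether $z\in S$ then depends only on the signs of $h^\top\hat z$ for $h\in\mathcal A$.

Fix $z\notin S$. Consider the cone of all $v$ such that, for every $h\in\mathcal A$, the number $h^\top v$ is zero or has the sign of $h^\top\hat z$. This cone is polyhedral, and it is pointed because $\mathcal A$ contains the unit vectors. By Cramer's rule its extreme rays have small integer generators. By Carathéodory's theorem, $\hat z=V\mu$ with $\mu>0$, where $V$ consists of at most $n+1$ such generators.

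If $h^\top\hat z=0$, then $h^\top V=0$. Otherwise $h^\top V\ne0$, and its nonzero entries have the sign of $h^\top\hat z$. All points of $\Delta(V)$ therefore have the same signs as $z$. Hence $z\in\Delta(V)$ and $\Delta(V)\cap S=\emptyset$, so the stated pieces cover the complement.

Finally, $\Delta(V)\cap S=\emptyset$ says that for every $w$, either $(I,w)\notin L$ or $\Delta(V)\cap P_w=\emptyset$. The last condition is decided by linear programming, so the whole condition is in $\Pi_d^p$. ∎

**LEMMA 3.3.** If $F_j$ is $\Sigma_d^p$-polyhedral, there is a $\Sigma_d^p$-polyhedral set $\widetilde B$ of matrices such that

$$
B_j=\{x\in[0,1]^N\mid\hat x\hat x^\top\in\widetilde B\}.
$$

*Proof.* Take a piece $P_w$ of $F_j$, written in variables $\tilde x$ and auxiliary variables. Fix $\tilde x^{<j}$ at $p\triangleq x^{<j}$, and let $\Omega(p)$ be the solution set of the resulting system.

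If $\Omega(p)\ne\emptyset$, its closure is obtained by making all inequalities weak. On this closure $\tilde x$ stays in the cube, so $f_j$ is bounded. By the Frank–Wolfe theorem [8], a quadratic that is bounded below on a nonempty polyhedron attains its minimum there. After splitting free variables, this minimization has the form (3.1), up to an added quadratic term $c_0(p)$.

By density and Theorem 3.1, some point of $\Omega(p)$ has value less than $f_j(x)$ if and only if $\Omega(p)\neq\emptyset$ and some $(Z,U)$ feasible to (3.3) satisfies

$$
c_0(p)+\tfrac12\operatorname{tr}(JRZ^\top)<f_j(x).
$$

Append to $w$ a choice of the vanishing member of each complementary pair. These conditions then form a linear system in $\hat x\hat x^\top$ and auxiliary variables. Replacing $\hat x\hat x^\top$ by a matrix variable defines the pieces of $\widetilde B$. ∎

For a bilevel program, the two lemmas give

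$$
F_1=X_1\cap X_2\cap\bigcup_V\{x\mid\hat x\hat x^\top\in\Delta(V)\}, \tag{3.4}
$$

where $V$ is small and its admissibility is a coNP condition that does not involve $x$. The follower's global optimality is thus certified on a whole rational cell at once, even if the leader's decision is irrational.

### 3.3. Proof of membership in Theorem 2.1.

Put $K=k$ in cases (a) and (b), and $K=k-1$ in case (c). Let $j=j(K)$ and $d=K-j+1$. In all three cases the claimed class is $\mathsf H(j-1,d)$.

**Step 1: the linear levels.** Each $X_i$ is NP-polyhedral, since a string can resolve its disjunctions. In case (c), so is $G_k$, because the KKT conditions of the last player are necessary and sufficient. Hence $F_K$ is NP-polyhedral in every case.

Suppose that $F_i$ is $\Sigma_s^p$-polyhedral and $f_i$ is affine. Then $B_i$ is $\Sigma_s^p$-polyhedral by (2.1), and $F_{i-1}$ is $\Sigma_{s+1}^p$-polyhedral by Lemma 3.2. Applying this for $i=K,\dots,j+1$ shows that $F_j$ is $\Sigma_d^p$-polyhedral.

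**Step 2: the case $j=1$.** Guess a piece of $F_1$, and check that the solution set $\Omega$ of its system is nonempty. Consider the QP of minimizing $f_1$ over the closure of $\Omega$; its minimum is attained as in Lemma 3.3. The set $\Omega$ contains a point with $f_1\le\tau$ if and only if this QP has either

- a KKT pair of value less than $\tau$, or
- a KKT pair of value $\tau$ whose primal part lies in $\Omega$.

Sufficiency follows from density. For necessity, if the minimum is not below $\tau$, the given point is itself a minimizer. By (3.2), both alternatives become linear systems once the complementarity pattern is guessed. The threshold problem is therefore in $\Sigma_d^p$.

**Step 3: the level $j\ge2$.** By Lemmas 3.2 and 3.3, $x\in G_j$ if and only if $x$ lies in a piece of $F_j$ and $\hat x\hat x^\top$ lies in an admissible $\Delta(V)$. We express this by a $(1,d)$-formula.

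Pad the two linear systems to a fixed format with integer coefficients. The real existential block contains the entries of $\hat x\hat x^\top$ and the auxiliary variables of both systems. It also contains, as real solutions of $\beta^2=\beta$, the bits of the following objects: the index $w$, the first existential witness for $(I,w)\in L$, the matrix $V$, and the coefficients of both systems. Each row of either system is then an inequality of degree at most two.

It remains to verify that the coefficients are computed correctly, that the witness is valid, and that $V$ is admissible. This is a $\Pi_d^p$ condition on the bits alone, as required.

**Step 4: the levels above $j$.** For $r\ge1$, the $(r,d)$-formulas are closed under conjunction and under existential real quantification. The negation of an $(r,d)$-formula is an $(r+1,d)$-formula with an empty first block. The formula itself can also be written as an $(r+1,d)$-formula: replace $b^1$ by the signs of a real vector and append an empty Boolean block.

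By (2.1), an $(r,d)$-formula for $F_i$ therefore yields an $(r+1,d)$-formula for $F_{i-1}$. Step 3 gives a $(1,d)$-formula for $F_{j-1}$, so $F_1$ has a $(j-1,d)$-formula. Adding $f_1(x)\le\tau$ and quantifying $x$ finishes the proof. ∎

## 4. A Normal Form on Cubes.

For the lower bounds, we first replace (2.2) by a continuous game on compact sets. Write $[a]\triangleq\min(1,\max(0,a))$. A *clipped circuit* has inputs in $[0,1]$ and two kinds of gates: the product of two earlier values, and $[a]$ for a rational affine function $a$ of earlier values. All its values lie in $[0,1]$.

An *$(r,d)$-game* consists of a clipped circuit $\Theta(z^1,\dots,z^r,\sigma)$ and a predicate

$$
T(\sigma)\ \equiv\ \forall b^1\,\exists b^2\cdots\mathsf Q\,b^d:\ C(\sigma,b)=1
$$

on binary vectors $\sigma$, such that $T(0)$ holds. With each $z^i$ ranging over a cube, its value is

$$
\gamma\triangleq\min_{z^1}\ \max_{z^2}\cdots\operatorname*{opt}_{(z^r,\sigma):\ T(\sigma)}\ \Theta(z,\sigma). \tag{4.1}
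$$

We use the following consequence of effective quantifier elimination [1, Theorem 14.16].

- **(QE)** For each fixed number of quantifier blocks there is a polynomial $\chi$ with this property. Every first-order formula over the reals of length $\ell$, whose polynomials have degree at most two, is equivalent to a quantifier-free formula whose integer polynomials have degrees and coefficient bit lengths at most $2^{\chi(\ell)}$.

**PROPOSITION 4.1.** Fix $r,d\ge1$. From an $(r,d)$-sentence one can construct in polynomial time an $(r,d)$-game such that $\gamma=0$ if and only if the sentence is true.

*Proof.* Negating $C$ when $r$ is even, write the sentence as $\Phi_1$, where

$$
\Phi_i\equiv\exists x^i\ \neg\Phi_{i+1}\quad(i<r),\qquad\Phi_r\equiv\exists x^r\ T'(\sigma(x)).
$$

Here $T'$ has $d$ Boolean blocks and begins with $\forall$.

**Step 1: bounded variables.** Substitute $x^i=(2u^i-\mathbf 1)/s_i$, with $u^i$ in a cube and $s_i\in(0,1]$. Multiply every $p_l$ by $(s_1\cdots s_r)^2$ to clear denominators.

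To admit $s_i=0$, we make the first player who chooses it lose. Add the polynomials $-s_i$ to the list. If $i$ is the least index with $s_i=0$, let the Boolean circuit output false when $r-i$ is even and true when $r-i$ is odd. The formula following $\exists x^i$ is then false for this choice, so the truth of $\Phi_1$ is unchanged. After renaming, all $x^i$ range over cubes, and the $p_l$ have degree at most $2r$.

**Step 2: the last block.** Put $z^i=(x^i,\varepsilon_i)$ with $\varepsilon_i\in[0,1]$. We construct continuous functions $\varphi_i$ with values in $[0,1]$ such that, for every $x^{<i}$,

$$
\Phi_i(x^{<i})\iff\text{some }z^i\text{ has }\varphi_i(x^{<i},z^i)=0\text{ and }\varepsilon_i>0. \tag{4.2}
$$

Add a bit $\sigma_0$, and let $T(\sigma)$ say that $\sigma_0=0$ or $T'(\sigma_1,\dots,\sigma_m)$ holds. Then $T(0)$ is true. Define

$$
\varphi_r\triangleq\min_{\sigma:\ T(\sigma)}\Big[\,1-\sigma_0+\sum_{l=1}^m\Big(\sigma_l\,[-p_l(x)]+(1-\sigma_l)\,[p_l(x)+\varepsilon_r]\Big)\Big].
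$$

If $\varphi_r=0$ and $\varepsilon_r>0$, a minimizer has $\sigma_0=1$ and $(\sigma_1,\dots,\sigma_m)=\sigma(x)$, so $T'(\sigma(x))$ holds. Conversely, $T'(\sigma(x))$ gives $\varphi_r=0$ for all sufficiently small $\varepsilon_r>0$. This proves (4.2) for $i=r$.

**Step 3: one negation.** Given $\varphi_i$ with $i\ge2$, set

$$
\varphi_{i-1}\triangleq\max_{z^i}\ \big[\,\varepsilon_{i-1}\,\varepsilon_i^{D_i}-\varphi_i\,\big], \tag{4.3}
$$

where $D_i=2^{n_i}$ is chosen below. The power takes $n_i$ product gates.

Since $[\,\cdot\,]$ is monotone, the optimizations in $\varphi_i$ can be pulled to the front, alternating between max and min. What remains is a clipped circuit. Encode bits by $\beta^2=\beta$ and give each gate a variable. The condition

$$
\text{some }z^i\text{ has }\varepsilon_i\ge s\text{ and }\varphi_i(x^{<i},z^i)\le v \tag{4.4}
$$

then becomes a formula in $(x^{<i},s,v)$ to which (QE) applies. Its number of blocks depends only on $r$ and $d$. Its length $\ell$ is polynomial in the input length and in $n_{i+1},\dots,n_r$. Take $n_i=\chi(\ell)$.

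Fix $x^{<i}$ at which $\Phi_i$ is false. By (4.2) and compactness,

$$
h(s)\triangleq\min\{\varphi_i(x^{<i},z^i)\mid\varepsilon_i\ge s\}
$$

is positive and nondecreasing on $(0,1]$. Specialize the quantifier-free form of (4.4) at $x^{<i}$, and discard the polynomials in $(s,v)$ that become identically zero. Every point $(s,h(s))$ lies on the boundary of the set defined by (4.4). It is therefore a zero of one of the finitely many remaining polynomials $P$.

Since $h(s)>0$, we may divide each $P$ by a power of $v$ and assume $P(\cdot,0)\not\equiv0$. There are then constants $c_1,c_2>0$ such that, for all small $s$ and the corresponding $P$,

$$
c_1s^{D_i}\le|P(s,0)|=|P(s,0)-P(s,h(s))|\le c_2\,h(s).
$$

By monotonicity, $h(s)\ge c_3s^{D_i}$ on all of $(0,1]$ for some $c_3\in(0,1]$. Hence $\varphi_{i-1}=0$ for $\varepsilon_{i-1}=c_3$.

If instead $\Phi_i$ is true at $x^{<i}$, then (4.2) and (4.3) give $\varphi_{i-1}>0$ for every $\varepsilon_{i-1}>0$. This proves (4.2) for $i-1$.

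**Step 4: the first block.** The set of $\varepsilon_1$ for which $\varphi_1(x^1,\varepsilon_1)=0$ for some $x^1$ is compact. Suppose that it contains a positive number. By (QE), its maximum is then a positive root of a nonzero integer polynomial with coefficients of at most exponential bit length. By Cauchy's root bound, this maximum is at least $\delta\triangleq2^{-2^{n_1}}$ for a polynomially bounded $n_1$. Thus the sentence is true if and only if

$$
\min_{z^1}\ \big[\,\varphi_1+[\delta-\varepsilon_1]\,\big]=0.
$$

The number $\delta$ is computed from $1/2$ by $n_1$ squarings. Pulling all optimizations to the front gives the form (4.1). Because $r$ is fixed, all $n_i$ are polynomially bounded. ∎

## 5. The Lower Bounds.

We now realize the game (4.1) by quadratic programs. Write $a_+\triangleq\max(a,0)$.

### 5.1. Four lemmas.

Give the gates of $\Theta$ variables $g_1,\dots,g_s$, with $g_s$ the output. Let $\xi=(z,\sigma,g,\beta,\beta')$ range over a cube, and consider the quadratic inequalities

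$$
\begin{array}{lll}
g_l-aa'\le0,&aa'-g_l\le0&\text{for a product gate }aa',\\
g_l-\beta_la\le0,&1-g_l-\beta_l'(1-a)\le0&\text{for a gate }[a],\\
\sigma_l(1-\sigma_l)\le0&&\text{for each coordinate of }\sigma.
\end{array}\tag{5.1}
$$

The arguments $a,a'$ are evaluated at the variables in $\xi$. Let $\mathcal P$ be the list of left sides, and put $\Gamma(\xi)\triangleq\sum_{\pi\in\mathcal P}\pi(\xi)_+$.

**LEMMA 5.1.** Every $(z,\sigma)$ with $\sigma$ binary extends to a point $\xi$ with $\Gamma(\xi)=0$. Moreover, one can compute in polynomial time an integer $\kappa\ge1$ such that, for every $\xi$ and a binary vector $\bar\sigma$ nearest to $\sigma$,

$$
\|\sigma-\bar\sigma\|_1\le2\,\Gamma(\xi)\qquad\text{and}\qquad|g_s-\Theta(z,\bar\sigma)|\le\kappa\,\Gamma(\xi).
$$

*Proof.* For the first claim, use the true gate values. Let $\beta_l$ and $\beta'_l$ be the indicators of $a\ge0$ and $a\le1$.

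The bound on $\sigma$ follows from $|\sigma_l-\bar\sigma_l|\le2\sigma_l(1-\sigma_l)$. For a gate $[a]$, the inequalities $\beta_la\le a_+$ and $g_l\le1$ give $(g_l-\beta_la)_+\ge(g_l-[a])_+$. Symmetrically, the positive part of its second polynomial is at least $([a]-g_l)_+$. Thus, for both kinds of gates, $g_l$ is within $\Gamma$ of the gate function applied to its arguments.

Let $\Lambda\ge1$ be an integer Lipschitz constant for all gates in the maximum norm. The largest error $e_l$ among the inputs and the first $l$ gates satisfies $e_0\le2\Gamma$ and $e_l\le\Lambda e_{l-1}+\Gamma$. So $\kappa=2(\Lambda+1)^s$ suffices. ∎

Every rational quadratic can be written, in polynomial time, as

$$
\pi(\xi)=\xi^\top A\xi-\rho\|\xi\|_2^2+a^\top\xi+a_0,\qquad A\succeq0,\quad\rho\ge0. \tag{5.2}
$$

**LEMMA 5.2.** Let $\pi$ be as in (5.2), and let $\xi$ lie in the cube.

(i) Put $\nu\triangleq2\max(\rho,\|A\|_\infty)$ and define the quadratic

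$$
\begin{aligned}
q_\pi\triangleq{}&\big(2\xi^\top Ay-y^\top Ay-\nu(1-c)\mathbf 1^\top y\big)+\big(2\rho\,\xi^\top y'-\rho\|y'\|_2^2-\nu c\,\mathbf 1^\top y'\big)\\
&+c\,(a^\top\xi+a_0)-\rho\|\xi\|_2^2 .
\end{aligned}
$$

Its maximum over $(y,y',c)$ in a cube is $\pi(\xi)_+$. Some maximizer has $c=0$ if and only if $\pi(\xi)\le0$.

(ii) Consider minimizing the jointly convex function $y^\top Ay+a^\top y+a_0c+\rho\|\xi-y\|_2^2$ over $(y,c)$, subject to

$$
c\in\{0,1\},\qquad0\le y\le c\mathbf 1,\qquad0\le\xi-y\le(1-c)\mathbf 1 .
$$

Some minimizer has $c=1$ if and only if $\pi(\xi)\le0$.

*Proof.* (i) For $c=1$, the two parenthesized terms in the first line have maxima $\xi^\top A\xi$ and $0$, attained at $y=\xi$ and $y'=0$. The total is $\pi(\xi)$. For $c=0$, their maxima are $0$ and $\rho\|\xi\|_2^2$, attained at $y=0$ and $y'=\xi$. The total is $0$. Since $q_\pi$ is affine in $c$, no other $c$ gives more.

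(ii) The constraints force $y=c\,\xi$. The cost of $c=1$ minus that of $c=0$ is $\pi(\xi)$. ∎

**LEMMA 5.3.** Let $d=1$. One can construct in polynomial time a quadratic $q_T(\sigma,w)$ whose maximum $\psi(\sigma)$ over $w$ in a cube is 1-Lipschitz in the 1-norm. For binary $\sigma$, it equals $0$ if $T(\sigma)$ holds and $1$ otherwise.

*Proof.* Write $\neg C$ with NAND gates. Let $w$ consist of a copy $\sigma'$ of $\sigma$, the vector $b^1$, and one variable for each gate, with output $w_{\rm out}$. To a gate with inputs $u,v$ and value $o$, assign Rosenberg's penalty [17]

$$
uv+(1-o)(3-2u-2v),
$$

replacing $u^2$ by $u$ if the two inputs coincide. On binary points this is zero if $o=1-uv$, and at least one otherwise. Put

$$
q_T\triangleq w_{\rm out}-\sum_l(\sigma_l+\sigma_l'-2\sigma_l\sigma_l')-(\text{sum of the penalties}).
$$

This function is affine in each coordinate of $w$, so a binary $w$ maximizes it. Its partial derivatives in $\sigma$ lie in $[-1,1]$, which gives the Lipschitz property. For binary $\sigma$ and $w$, it equals $1-C(\sigma,b^1)$ if $\sigma'=\sigma$ and all gates are correct. Otherwise it is at most zero. ∎

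**LEMMA 5.4.** In (2.1), let $f_i=(-1)^{i-1}f$ for $i\le r$, and let $X_i=[0,1]^N$ for $i<r$. Suppose that level $r$ has an optimal solution for every $x^{<r}$, and that the resulting value $\omega(x^{<r})$ of $f$ is continuous. Then $f_1$ attains its minimum on $F_1$, and this minimum is $\min_{x^1}\max_{x^2}\cdots\operatorname{opt}_{x^{r-1}}\omega$.

*Proof.* Argue by induction on $i=r-1,\dots,1$. Every $(x^1,\dots,x^i)$ extends to a point of $F_i=G_{i+1}$, and on that set $f$ is a continuous function of $(x^1,\dots,x^i)$. Its optimum over the cube of $x^i$ is therefore attained and is continuous in $x^{<i}$. ∎

### 5.2. Proof of Theorem 2.2.

Lemma 5.4 with $r=k$ makes (2.3) a continuous instance of (2.1), so membership follows from Section 3.3. For $k=1$, hardness is the classical NP-hardness of box-constrained QP.

Let $k=r+1\ge2$, and take an $(r,1)$-game. Put $\Psi(\xi)\triangleq3\Gamma(\xi)+\psi(\sigma)$. By Lemmas 5.1 and 5.3,

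$$
\Psi(\xi)\ge\Gamma(\xi)+\psi(\bar\sigma).
$$

By Lemmas 5.2(i) and 5.3, $\Psi(\xi)$ is the maximum over a cube of the quadratic $q\triangleq q_T+3\sum_{\pi\in\mathcal P}q_\pi$, in which each summand has its own variables.

Player $i<r$ controls $z^i$. Player $r$ controls the rest of $\xi$, and player $r+1$ controls the remaining variables of $q$. Set

$$
f\triangleq g_s+(-1)^{r-1}\kappa\,q .
$$

If $r$ is odd, the last player maximizes, and player $r$ minimizes

$$
g_s+\kappa\Psi(\xi)\ \ge\ \Theta(z,\bar\sigma)+\kappa\psi(\bar\sigma). \tag{5.3}
$$

The right side equals $\Theta(z,\bar\sigma)$ if $T(\bar\sigma)$ holds. Otherwise it is at least $1\ge\Theta(z,0)$, and $\sigma=0$ is an allowed move. Conversely, every allowed move $(z^r,\sigma)$ extends to a point with $\Psi=0$ and $g_s=\Theta(z,\sigma)$. So player $r$ has the same optimal value as in (4.1), for every $z^{<r}$.

If $r$ is even, player $r$ maximizes $g_s-\kappa\Psi\le\Theta(z,\bar\sigma)-\kappa\psi(\bar\sigma)$. The same argument applies, now using $0\le\Theta(z,0)$.

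The left side of (2.3) therefore equals $\gamma\ge0$, and Proposition 4.1 gives hardness. ∎

### 5.3. Proof of hardness in Theorem 2.1.

Take a game with $r\ge1$. Distribute $\xi$ among players $1,\dots,r$ as above, with the linear objectives $f_i=(-1)^{i-1}g_s$. We design the lower levels so that

$$
\text{the projection of }F_r\text{ onto }\xi\text{ is }\{\xi\mid\Gamma(\xi)=0\text{ and }T(\sigma)\}. \tag{5.4}
$$

Lemmas 5.1 and 5.4 then show that the program attains the optimal value $\gamma$. Hardness follows from Proposition 4.1 with $\tau=0$.

**Case (b).** The case $k=1$ is again classical, so let $r=k-1\ge1$ and $d=1$. Give player $r$ an additional vector $\tilde w$, and add the quadratic $q_T(\sigma,\tilde w)$ to $\mathcal P$. The last player maximizes the separable sum $q_T(\sigma,w)+\sum_{\pi\in\mathcal P}q_\pi$ over a cube. The set $X_r$ imposes $w=\tilde w$ and sets every variable $c$ to zero.

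By Lemma 5.2(i), an optimal response meeting these linear conditions exists exactly when $\Gamma(\xi)=0$ and $\tilde w$ maximizes $q_T(\sigma,\cdot)$ with a value at most zero. Lemma 5.3 gives (5.4).

**Case (a).** First let $j\ge2$, $r=j-1$, and $d=k-r$. Player $r+i$ controls $b^i$. Player $k$ also controls binary variables for the gates of $C(\sigma,b)$, whose correct values are enforced by the usual linear inequalities. Let $o$ be the output variable. Player $r+i$ minimizes $(-1)^{i-1}o$.

In addition, player $j=r+1$ controls a separate copy of the variables of Lemma 5.2(ii) for every $\pi\in\mathcal P$, and adds the corresponding convex functions to $f_j$. All these constraints are placed in $X_k$, together with binary restrictions on $\sigma$ and $b$.

For binary $\sigma$, backward induction shows that optimal play gives $o=1$ exactly when $T(\sigma)$ holds. The problem of player $j$ separates into this Boolean game and the problems of Lemma 5.2(ii). Let $X_r$ impose $o=1$ and set every variable $c$ to one. Then (5.4) holds. The objective $f_j$ is convex and all others are affine, so the program has type $t$.

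If $j=1$, encode a $(0,k)$-sentence by the Boolean levels alone, with $f_i=(-1)^io$ and $\tau=-1$.

**Case (c).** Apply case (a) to the first $k-1$ levels. Its only nonpolyhedral constraints are binary restrictions in $X_{k-1}$. Add a last player with a variable $v_a$ for each binary variable $x_a$. This player maximizes $\sum_av_a$ subject to $v_a\le x_a$ and $v_a\le1-x_a$, so the response is $v_a=\min(x_a,1-x_a)$.

Replace the binary restrictions in $X_{k-1}$ by $v=0$. The new set $F_{k-1}$ is the old one times $\{0\}$, and hence the same is true at every higher level. The new program is continuous and has type $t$. ∎

## 6. The Limits of LPCC Reformulation.

The classification tells exactly when the threshold problem for bilevel QPs can be translated into a more familiar model.

**COROLLARY 6.1.** The threshold problem for bounded bilevel QPs, continuous or mixed, reduces in polynomial time to that for

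(i) Bi-LPCCs if and only if $\exists\mathbb R=\mathrm{NP}=\mathrm{coNP}$;

(ii) QCQPs if and only if $\mathrm{coNP}\subseteq\exists\mathbb R$;

(iii) bounded mixed-binary bilevel linear programs if and only if $\exists\mathbb R\subseteq\Sigma_2^p$.

*Proof.* The three target problems are complete for $\mathcal C=\mathrm{NP}$, $\exists\mathbb R$, and $\Sigma_2^p$, respectively. Each of these classes is closed under intersection and under existential quantification over strings of polynomial length. For $\exists\mathbb R$ this follows from its machine characterization; see [18, Section 1].

A $(1,1)$-sentence is true exactly when some binary $\sigma$ satisfies both $\exists x:\sigma(x)=\sigma$ and $\forall b:C(\sigma,b)=1$. The first condition is in $\exists\mathbb R$ and the second is in coNP. Conversely, $\mathsf H(1,1)$ contains both classes. Hence $\mathsf H(1,1)\subseteq\mathcal C$ if and only if $\mathcal C$ contains $\exists\mathbb R$ and coNP. Now apply Theorem 2.1. ∎

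### 6.1. Unconditional counterexamples.

The computation in Lemma 5.2(i) gives

$$
\min_{0\le x\le1}\ \max_{0\le y,c\le1}\big\{2xy-y^2+(1-c)(1-x-2y)\big\}=\min_{0\le x\le1}\max(x^2,1-x)=\frac{3-\sqrt5}{2}.
$$

No Bi-LPCC with rational data has this optimal value. Allowing irrational data does not remove the obstruction. Following [15, Theorem 2.2], call a Bi-LPCC *equivalent* to a problem if its optimal solutions project onto those of the problem.

**PROPOSITION 6.2.** Let $S=\{z\in[0,1]^n\mid p_l(z)\ge0,\ l=1,\dots,m\}$ be nonempty, where the $p_l$ are rational polynomials. Then $S$ is a projection of the optimal solution set of

(a) a quadratic min–max problem over two cubes, and

(b) a QCQP with a bounded feasible set and convex constraints satisfying the Slater condition.

If $S$ is not a finite union of polyhedra, for example if it is a disc, then neither problem has an equivalent Bi-LPCC of any size with any real data.

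*Proof.* Let $\Theta(z)=\big[\sum_l[-p_l(z)]\big]$, whose zero set is $S$. For (a), use the construction of Section 5.2 with $r=1$, without $\sigma$, and with $q_T=0$. By (5.3) and Lemma 5.1, the optimal value is zero and is attained exactly for $z\in S$.

For (b), add the polynomials $g_s$ and $0$ to the list $\mathcal P$ from (5.1). We use the standard difference-of-convex device. Choose $\rho$ so that every $\pi+\rho\|\cdot\|_2^2$ is convex, and choose $\bar\eta$ larger than all values of these functions on the cube. Consider

$$
\begin{array}{ll}
\underset{\xi\text{ in the cube},\ \eta\le\bar\eta}{\textbf{minimize}}&\eta-\rho\|\xi\|_2^2\\[2pt]
\textbf{subject to}&\pi(\xi)+\rho\|\xi\|_2^2\le\eta,\qquad\pi\in\mathcal P .
\end{array}
$$

The center of the cube, with $\eta$ slightly below $\bar\eta$, is a Slater point. For fixed $\xi$ the minimum is $\max_{\pi}\pi(\xi)\ge0$. It vanishes exactly when $\Gamma(\xi)=0$ and $g_s=0$, and these points project onto $S$.

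Finally, the optimal solution set of a Bi-LPCC is a finite union of polyhedra, and so is each of its projections. ∎

Both reformulation questions of [15] thus have negative answers.

## 7. Conclusion.

The GT theorem remains exact under affine parameterization of the linear cost and the right-hand side, provided that the parameter is lifted to its outer product. This makes the global optimality of a nonconvex follower a Boolean condition on a rational cell. Together with the matching lower bounds, it gives the exact complexity of bounded optimistic quadratic programs for every fixed number of levels and every pattern of objectives.

Two cases are not settled here. Our lower bounds for convex objectives use coupling constraints, and we have not shown that these can be dropped. Our upper bounds require constraint matrices that do not depend on upper-level variables, so they do not close the gap left in [16] for two-stage robust programs with decision-dependent uncertainty.
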